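# One Estimate for Both Players: A Short Proof that Black-Scholes Pricing is Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the game in which an Investor hedges an option while Nature moves the asset's price, subject to a budget $c$ on the sum of the squared returns and a cap $\zeta$ on each return. Abernethy, Bartlett, Frongillo and Wibisono proved that the value of this game tends to the Black-Scholes price. We give a short, self-contained proof, in which the lower and upper bounds follow from the same estimate for a single round. The argument uses no differential equation, no central limit theorem and no minimax duality. For the same hedging strategy, it improves the error bound from $O(\zeta^{1/4})$ to $O(\zeta\log(1/\zeta))$.

## 1 Introduction

The seller of an *option* owes, on a fixed future date, an amount determined by the price of some asset. She can offset this liability by trading the asset in the meantime. Black and Scholes [4] showed that the offset can be made perfect if trading is continuous and the price follows a geometric Brownian motion. The capital needed to do so is the Black-Scholes price.

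How much capital is needed if an adversary chooses the prices? DeMarzo et al. [8] approached this question through regret minimization. Abernethy, Frongillo and Wibisono [2] recovered the Black-Scholes price in the limit when the adversary's variance is constrained in every round; see Lam and Liu [10] for another per-round model. Abernethy, Bartlett, Frongillo and Wibisono [1] then obtained the same limit with only a cumulative budget and a vanishing cap on jumps. Their theorem is the subject of this paper.

The proof in [1], the only one we know of, has two separate halves. The lower bound uses a random price path, the Lindeberg-Feller theorem and a truncation argument. The upper bound expands the Black-Scholes value using its differential equation. This requires estimates on the second, third and fourth derivatives, which fill most of a fifteen-page supplement, and a different argument for the rounds in which little budget remains.

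In this paper, we replace both halves by one estimate. Up to a cubic term, the hedging error in a round with return $r$ equals

$$\mathbb E\big[(1+Z)\,(f(r)-f(rZ))\big],$$

where $Z$ is a standard Gaussian and $f$ is Lipschitz. Two elementary bounds on this expression, added together, control the error in absolute value, even in a round that uses up the whole budget. Summing over rounds shows that the Black-Scholes hedge tracks the Black-Scholes value along every path. Each player can then exploit this fact in a few lines.

Several ingredients are borrowed. The strategy and the decomposition into single-round errors are those of [1], which also differentiates the Gaussian kernel as we do. Hedging according to the remaining variance goes back to Bick [3] and Mykland [12]. The telescoping is Lindeberg's [11], and Shafer and Vovk [14] used it in games with smooth payoffs. Smoothing by the variance still to come is familiar from martingale central limit theorems [5, 7, 9], and Röllin [13] obtained error terms of our shape, a cubed increment divided by the remaining variance. The closest pathwise result is due to Zhang and Ramdas [15], who adapt Röllin's argument to an additive game. They use a different strategy, rely on regularity bounds for Stein's equation, and prove their lower bound by a central limit theorem. Our contribution is the direct two-sided treatment of a single round, and the short proof it allows. We assume no result from any of these works.

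## 2 The Black-Scholes Formula

Let $Z\sim\mathcal N(0,1)$, with density $\phi$, and let $G(c)=\exp(\sqrt c\,Z-c/2)$, so that $\mathbb E[G(c)]=1$. For a Lipschitz payoff $g\colon[0,\infty)\to\mathbb R$, the *Black-Scholes value* and *hedge* at price $S>0$ and remaining variance $c$ are

$$U(S,c)=\mathbb E[g(S\,G(c))],\qquad \Delta(S,c)=S\,\frac{\partial U}{\partial S}(S,c).$$

At $c=0$ we have $U(S,0)=g(S)$, and we set $\Delta(S,0)=0$.

We need two facts about the Gaussian distribution. First, let $h$ be continuous with at most exponential growth, and let $s\ne0$. Differentiating $\mathbb E[h(y+sZ)]=\int h(sz)\,\phi(z-y/s)\,dz$ under the integral sign gives

$$\frac{d}{dy}\mathbb E[h(y+sZ)]=\frac{\mathbb E[Z\,h(y+sZ)]}{s},\qquad \frac{d^2}{dy^2}\mathbb E[h(y+sZ)]=\frac{\mathbb E[(Z^2-1)\,h(y+sZ)]}{s^2}. \tag{1}$$

In particular, $\Delta(S,c)$ exists for $c>0$. Second,

$$\mathbb E|Z^2-1|\le1,\qquad \mathbb E|Z|^3\le2,\qquad \mathbb E[Z^4]=3. \tag{2}$$

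Indeed, $\mathbb E|Z^2-1|=2\int_{-1}^1(1-z^2)\phi(z)\,dz=4\phi(1)=\sqrt{8/(\pi e)}$, and $2|Z|^3\le Z^2+Z^4$.

## 3 The Minimax Hedging Game

The game of [1] starts from a price $S_0=S>0$ and a budget $c_0=c>0$, and has a jump cap $\zeta>0$. In each round $i=1,\dots,n$:

1. The Investor holds $\Delta_i\in\mathbb R$ dollars of the asset.
2. Nature picks a return $r_i$ with $|r_i|\le\min\{\zeta,\sqrt{c_{i-1}}\}$.
3. The state becomes $S_i=S_{i-1}(1+r_i)$ and $c_i=c_{i-1}-r_i^2$.

(If $\zeta>1$, we also require $r_i\ge-1$, so that prices stay in the domain of $g$.)

**The Minimax Option Price.** The Investor's *regret* is the option's payoff minus her trading gains. The value of the game is

$$V^{(n)}_\zeta(S;c)=\inf_{\Delta_1}\sup_{r_1}\cdots\inf_{\Delta_n}\sup_{r_n}\Big\{g(S_n)-\sum_{i=1}^n\Delta_ir_i\Big\},$$

which is the recursive definition of [1] written out. Any upper bound on the regret that the Investor can enforce is an upper bound on the value, and likewise for Nature and lower bounds.

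## 4 Asymptotic Results

As in [1], we call $g$ *$K$-linear* if it is affine on $[K,\infty)$. Our goal is the following theorem.

**Theorem 1** ([1, Theorem 1]). *Let $g$ be convex, $L$-Lipschitz and $K$-linear, and let $S,c>0$. If $\zeta_n\to0$ and $\liminf_{n\to\infty}n\zeta_n^2>c$, then*

$$\lim_{n\to\infty}V^{(n)}_{\zeta_n}(S;c)=U(S,c).$$

Write $\Delta_i^*=\Delta(S_{i-1},c_{i-1})$ for the Black-Scholes hedge in round $i$. With $\log_+x=\max\{0,\log x\}$, define

$$B(c,\zeta)=2LK\,\zeta\,\Big(c+4+2\log_+\frac{c}{\zeta^2}\Big),$$

which tends to $0$ as $\zeta\to0$. Everything follows from the next lemma, which we prove in Section 7. It does not require convexity.

**Lemma 2.** *Let $g$ be $L$-Lipschitz and $K$-linear, and let $0<\zeta\le1/2$. If $|r_i|\le\zeta$ for all $i$ and $\sum_{i=1}^n r_i^2\le c$, then*

$$\Big|\,U(S_n,c_n)-\sum_{i=1}^n\Delta_i^*r_i-U(S,c)\Big|\le B(c,\zeta).$$

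Sections 5 and 6 deduce Theorem 1 from this lemma. The appendices are not needed for Theorem 1. They recover the two auxiliary theorems of [1] in full, and show that $K$-linearity can be dropped from Theorem 1, a possibility raised in [1].

## 5 Lower Bound

In this section Nature spends the budget in equal parts, and chooses each sign so that deviating from the hedge cannot help the Investor. This is the usual replication argument on a binomial tree [6].

**Theorem 3.** *Let $g$ be $L$-Lipschitz and $K$-linear. If $\sqrt{c/n}\le\min\{\zeta,1/2\}$, then*

$$V^{(n)}_\zeta(S;c)\ge U(S,c)-B\big(c,\sqrt{c/n}\big).$$

*Proof.* After seeing $\Delta_i$, Nature plays $r_i=\pm\sqrt{c/n}$ with a sign for which $\Delta_ir_i\le\Delta_i^*r_i$. These moves are legal and leave $c_n=0$. Hence

$$g(S_n)-\sum_{i=1}^n\Delta_ir_i\;\ge\;U(S_n,c_n)-\sum_{i=1}^n\Delta_i^*r_i\;\ge\;U(S,c)-B\big(c,\sqrt{c/n}\big),$$

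by Lemma 2 with $\sqrt{c/n}$ in place of $\zeta$. ∎

## 6 Upper Bound

In this section the Investor follows the hedge. Convexity is used only to show that Nature gains nothing from unspent budget.

**Theorem 4.** *Let $g$ be convex, $L$-Lipschitz and $K$-linear, and let $0<\zeta\le1/2$. For every $n$, the strategy $\Delta_i=\Delta_i^*$ has regret at most $U(S,c)+B(c,\zeta)$. In particular,*

$$V^{(n)}_\zeta(S;c)\le U(S,c)+B(c,\zeta).$$

*Proof.* Jensen's inequality gives $g(S_n)\le U(S_n,c_n)$. Now apply Lemma 2. ∎

*Proof of Theorem 1.* For all large $n$ we have $\sqrt{c/n}\le\zeta_n\le1/2$, so Theorems 3 and 4 give

$$-B\big(c,\sqrt{c/n}\big)\le V^{(n)}_{\zeta_n}(S;c)-U(S,c)\le B(c,\zeta_n).$$

Both bounds tend to $0$. ∎

## 7 The Hedging Error

It remains to prove Lemma 2. Following [1], define the single-round error

$$\epsilon_r(S,c)=U(S(1+r),\,c-r^2)-U(S,c)-r\,\Delta(S,c).$$

### 7.1 Intuition

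In the coordinate $\log S-c/2$, Nature's move is a step of size $r+O(|r|^3)$. The Black-Scholes model would spend the same variance on a step $rZ$, and including the gain from the hedge amounts to weighting that step by $1+Z$. Now

$$\mathbb E[(1+Z)(rZ)^k]=r^k\qquad\text{for }k=0,1,2. \tag{3}$$

So the weighted Gaussian step agrees with Nature's step to second order, whatever $r$ is. This identity takes the place of the Black-Scholes equation.

### 7.2 Proof of Lemma 2

**Lemma 5.** *Let $g$ be $L$-Lipschitz and $K$-linear. For $S,c>0$ and $|r|\le\min\{1/2,\sqrt c\}$,*

$$|\epsilon_r(S,c)|\le2LK\Big(1+\frac2c\Big)|r|^3.$$

*Proof.* We may assume $r\neq0$. The error is linear in $g$, and it vanishes for affine $g$ because then $U(S,c)=g(S)$. After subtracting an affine function, we may therefore assume that $g$ is $2L$-Lipschitz and zero on $[K,\infty)$. Then $|xg'(x)|\le M:=2LK$ almost everywhere. With $s=\sqrt{c-r^2}$, it follows that

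$$h(y)=g(Se^{y-c/2})\qquad\text{and}\qquad f(y)=\mathbb E[h(y+sZ)]$$

are both $M$-Lipschitz.

By the definition of $U$, and since the variances of independent Gaussians add,

$$U(Se^y,c-r^2)=f(y+r^2/2),\qquad U(Se^y,c)=\mathbb E[f(y+rZ)].$$

Differentiating the second identity at $y=0$ by (1) gives $r\Delta(S,c)=\mathbb E[Zf(rZ)]$. Hence

$$\epsilon_r(S,c)=f\big(\log(1+r)+r^2/2\big)-\mathbb E[(1+Z)f(rZ)].$$

For $|r|\le1/2$, the power series of the logarithm gives $|\log(1+r)+r^2/2-r|\le|r|^3$. Therefore

$$|\epsilon_r(S,c)|\le M|r|^3+|D|,\qquad\text{where}\quad D=f(r)-\mathbb E[(1+Z)f(rZ)]. \tag{4}$$

We bound $D$ in two ways. First, $D=\mathbb E[(1+Z)(f(r)-f(rZ))]$, so the Lipschitz property and (2) give

$$r^2|D|\le M|r|^3\,\mathbb E|1-Z^2|\le M|r|^3. \tag{5}$$

Second, suppose $s>0$. By (1) and (2), $f''$ is $(M/s^2)$-Lipschitz. Thus $f(y)$ differs from its quadratic Taylor polynomial at $0$ by at most $M|y|^3/(6s^2)$. By (3), that polynomial contributes nothing to $D$, so

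$$s^2|D|\le\frac{M|r|^3}{6}\big(1+\mathbb E|Z|^3+\mathbb E[Z^4]\big)\le M|r|^3. \tag{6}$$

This also holds trivially when $s=0$. Since $r^2+s^2=c$, adding (5) and (6) yields $c|D|\le2M|r|^3$. Substituting into (4) proves the lemma. ∎

*Proof of Lemma 2.* By telescoping, the quantity inside the absolute value is $\sum_i\epsilon_{r_i}(S_{i-1},c_{i-1})$. Rounds with $r_i=0$ contribute nothing, so we discard them. In the other rounds $c_{i-1}>0$.

The function $w(t)=\min\{\zeta/t,\,1/\sqrt t\}$ is decreasing, and the constraints on $r_i$ say that $|r_i|/c_{i-1}\le w(c_{i-1})$. Since $r_i^2=c_{i-1}-c_i$,

$$\sum_i\frac{|r_i|^3}{c_{i-1}}\le\sum_i(c_{i-1}-c_i)\,w(c_{i-1})\le\int_0^cw(t)\,dt\le2\zeta+\zeta\log_+\frac c{\zeta^2}.$$

Also $\sum_i|r_i|^3\le\zeta c$. Summing the bound of Lemma 5 over the rounds now gives at most $B(c,\zeta)$. ∎

## References

[1] J. Abernethy, P. L. Bartlett, R. M. Frongillo, and A. Wibisono. How to hedge an option against an adversary: Black-Scholes pricing is minimax optimal. In *NIPS*, pages 2346–2354, 2013.

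[2] J. Abernethy, R. M. Frongillo, and A. Wibisono. Minimax option pricing meets Black-Scholes in the limit. In *STOC*, pages 1029–1040, 2012.

[3] A. Bick. Quadratic-variation-based dynamic strategies. *Management Science*, 41(4):722–732, 1995.

[4] F. Black and M. Scholes. The pricing of options and corporate liabilities. *Journal of Political Economy*, 81(3):637–654, 1973.

[5] E. Bolthausen. Exact convergence rates in some martingale central limit theorems. *Annals of Probability*, 10:672–688, 1982.

[6] J. C. Cox, S. A. Ross, and M. Rubinstein. Option pricing: A simplified approach. *Journal of Financial Economics*, 7(3):229–263, 1979.

[7] J. Dedecker, F. Merlevède, and E. Rio. Rates of convergence in the central limit theorem for martingales in the non stationary setting. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 58(2), 2022.

[8] P. DeMarzo, I. Kremer, and Y. Mansour. Online trading algorithms and robust option pricing. In *STOC*, pages 477–486, 2006.

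[9] X. Guo. On the rate of convergence of the martingale central limit theorem in Wasserstein distances. arXiv:2407.16980, 2024.

[10] H. Lam and Z. Liu. From Black-Scholes to online learning: Dynamic hedging under adversarial environments. arXiv:1406.6084, 2014.

[11] J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15:211–225, 1922.

[12] P. A. Mykland. Conservative delta hedging. *Annals of Applied Probability*, 10(2):664–683, 2000.

[13] A. Röllin. On quantitative bounds in the mean martingale central limit theorem. *Statistics & Probability Letters*, 138:171–176, 2018.

[14] G. Shafer and V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, 2001.

[15] Z. Zhang and A. Ramdas. Operationalizing Stein's method for online linear optimization: CLT-based optimal tradeoffs. arXiv:2602.06545, 2026.

## A Removing Eventual Linearity

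The first assertion below is [1, Theorem 2]. The second strengthens Theorem 1.

**Corollary 1.** *Let $g$ be $L$-Lipschitz, let $S,c>0$, and suppose $n\zeta_n^2\ge c$ for all large $n$. Then $\liminf_nV^{(n)}_{\zeta_n}(S;c)\ge U(S,c)$. If moreover $g$ is convex and $\zeta_n\to0$, then $V^{(n)}_{\zeta_n}(S;c)\to U(S,c)$.*

*Proof.* For $K>0$, let

$$g_K^\pm(x)=g(\min\{x,K\})\pm L\max\{0,x-K\}.$$

These payoffs are $L$-Lipschitz and $K$-linear, and $g_K^-\le g\le g_K^+$. By dominated convergence, their Black-Scholes values $U_K^\pm(S,c)$ tend to $U(S,c)$ as $K\to\infty$.

The value of the game is monotone in the payoff, so Theorem 3 applied to $g_K^-$ gives $\liminf_nV^{(n)}_{\zeta_n}(S;c)\ge U_K^-(S,c)$. If $g$ is convex, then so is $g_K^+$, because the slopes of $g$ are at most $L$. When $\zeta_n\to0$, Theorem 4 then gives $\limsup_nV^{(n)}_{\zeta_n}(S;c)\le U_K^+(S,c)$. Now let $K\to\infty$. ∎

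## B Comparison of the Error Bounds

For $\zeta\le1/16$, the error term in [1, Theorem 4] is $(18c+8/\sqrt{2\pi})\,LK\zeta^{1/4}$. We check that $B(c,\zeta)$ never exceeds it. Using $\log_+x\le2x^{1/4}$ and then $\zeta\le1/16$,

$$B(c,\zeta)\le\Big(2\zeta^{3/4}(c+4)+8(c\zeta)^{1/4}\Big)LK\zeta^{1/4}\le\Big(\frac c4+1+4c^{1/4}\Big)LK\zeta^{1/4}.$$

The AM-GM inequality applied to $16c,1,1,1$ gives $4c^{1/4}\le8c+3/2$, so $B(c,\zeta)\le(9c+3)\,LK\zeta^{1/4}$. Since $3<8/\sqrt{2\pi}$, our Theorem 4 implies [1, Theorem 4], with its constants and for the same strategy.
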